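\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{setting}{Setting}[section]
\numberwithin{equation}{section}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\red}{red}

\title{The Number of Invariance Tests Needed to\\ Locate Unknown Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intervention target estimation asks which causal mechanisms differ between environments when the causal graph is unknown. Existing methods based on invariance tests can need exponentially many tests even if only a few mechanisms change. We show that a sparse change suffices for a polynomial bound, however dense the graph is, and we determine the optimal order. Consider a faithful model with $p$ variables and at most $k$ targets, where $k\ge3$ is fixed. The optimal number of tests for a randomized algorithm is $\Theta(p^{(k-1)/2})$ if $k$ is odd and $\Theta(p^{k/2}/\log p)$ if $k$ is even. This holds for directed acyclic graphs, and more generally whenever no hidden variable confounds a target with a non-target. With arbitrary hidden variables the optimal number is $\Theta(p^{r-2})$, where $r\ge3$ bounds the total size of the districts that contain targets. Both results extend to models with cycles. The lower bounds allow arbitrary adaptive conditional independence queries. As applications, we compute stable blankets without an exhaustive search, and we find the neighbors of any node of degree $k$ in a directed acyclic graph with $O(p^{\lfloor k/2\rfloor})$ tests.
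\end{abstract}

\section{Introduction}

When a system is observed in several environments, often only a few of its causal mechanisms differ between them \cite{Scholkopf21,Perry22}. The variables whose mechanisms differ are called intervention targets or root causes. They may be the genes on which a drug acts, or the failing services in a computer network. The basic nonparametric tool for finding them is the invariance test, which asks whether the conditional distribution of a variable $v$ given a set $S$ is the same in all environments \cite{Peters16}. In a faithful acyclic model without hidden variables, $v$ is a target exactly when no set $S$ passes this test. The difficulty is the search for $S$. Figure~\ref{fig:dense} shows a graph with three targets in which, for half of the variables, a successful set has linear size and only an exponentially small fraction of all sets succeed.

\begin{figure}[ht]
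\centering
\begin{tikzpicture}[>=Stealth,thick,
 one/.style={circle,draw,minimum size=9mm,inner sep=0pt},
 many/.style={rectangle,rounded corners,draw,minimum width=16mm,minimum height=9mm},
 env/.style={rectangle,draw,minimum size=9mm}]
\node[one] (a) at (0,0) {$t_1$};
\node[many] (m) at (2.5,0) {$M_1$};
\node[one] (b) at (5,0) {$t_2$};
\node[many] (n) at (7.5,0) {$M_2$};
\node[one] (c) at (10,0) {$t_3$};
\node[env] (i) at (5,2) {$I$};
\draw[->] (a)--(m); \draw[->] (m)--(b); \draw[->] (b)--(n); \draw[->] (n)--(c);
\draw[->] (i) to[bend right=15] (a);
\draw[->] (i)--(b);
\draw[->] (i) to[bend left=15] (c);
\end{tikzpicture}
\caption{The node $I$ indexes the environment. The blocks $M_1$ and $M_2$ contain about $p/2$ variables each, and every variable is a parent of all variables to its right. A variable in $M_2$ is invariant given $S$ only if $S$ contains $\{t_1,t_2\}\cup M_1$ and omits $t_3$.}
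\label{fig:dense}
\end{figure}

Several methods obtain the targets while learning the graph \cite{Jaber20,Mooij20,Squires20}, or run a PC-type search around the environment node \cite{Ikram22}. Their worst-case cost is exponential. For linear models, \cite{Wang18,Varici21,Varici22} estimate the changes directly. These methods still enumerate subsets of a set that can contain all parents of the targets, and \cite{Varici21} points out the resulting exponential worst case. The exponential number of tests is also a motivation for \cite{Yang24}, where it is avoided by first recovering the exogenous noises. That step needs assumptions on the noises and the mechanisms, and in general more environments than targets. The method of \cite{Chen23} relies on nonlinear additive noise. The whole essential graph can be learned with $p^{O(s)}$ tests, where $s$ is the size of its largest undirected clique \cite{Mones26}, but $s$ is linear in $p$ in Figure~\ref{fig:dense}. The related search for an invariant predictor set is NP-hard when the model is unrestricted \cite{Gu25}.

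These results leave open whether a sparse change is enough, by itself, to locate the targets with polynomially many invariance tests. We are not aware of an earlier polynomial bound for every fixed number $k$ of targets, or of a lower bound whose exponent grows with $k$. We prove both, and they match up to a factor that depends only on $k$.

The algorithm rests on one observation. The relevant conditioning sets are large, but each can be rebuilt by tests from a short sequence of targets. This can be done forwards from the empty set or backwards from the full set. A non-target has at most $k/2$ targets among its ancestors or at most $k/2$ among its descendants, so one of the two sequences is short.

Some of the ingredients are known. Deleting intervened colliders with their descendants, and taking a Markov blanket in what remains, is how stable blankets are constructed from a given graph. This was done for fully observed acyclic models in \cite{Pfister21}, and with hidden variables and cycles in \cite{Xiang26}. We apply this operation to the blanket of the environment node in an unknown graph. For linear models, \cite{Varici21} performs the first step in each of our two directions. It also shows that conditioning on the intervened ancestors of a non-target and on their parents gives invariance. Ancestral sets are grown by tests in \cite{Shiragur24,Mones26}, and Markov blankets are updated after deletions in \cite{Akbari21}. Nearly complete graphs are used for query lower bounds in \cite{Zhang24,Mones26}.

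\paragraph{Contribution}
First, for models with hidden variables, we show that the optimal number of tests is $\Theta(p^{r-2})$ when the districts of the targets contain at most $r\ge3$ variables (Theorem~\ref{thm:hidden}). Without such a bound, one target and two hidden variables already force $\Omega(2^p)$ tests. Second, when no target is confounded with a non-target, and in particular without hidden variables, we show that the optimal number for at most $k\ge3$ targets is
\[
\Theta\big(p^{(k-1)/2}\big)\ \text{ for odd }k,
\qquad
\Theta\big(p^{k/2}/\log p\big)\ \text{ for even }k
\]
(Theorem~\ref{thm:main}). For example, three targets can be located with linearly many tests. A deterministic algorithm that is not told $k$ uses at most $4p^{\lfloor k/2\rfloor+1}$ tests. Third, we transfer these bounds to cyclic models. Finally, we apply the method to invariant prediction and to local causal discovery.

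\paragraph{Outline}
Section~2 fixes the notation and the query model. Section~3 develops the two-sided search and treats general hidden variables. Section~4 treats unconfounded targets, and Section~5 treats cycles. Section~6 contains the two applications, and Section~7 discusses the scope of the results.

\section{Preliminaries}

\subsection{Mixed Graphs and Separation}

Let $V$ be a set of $p\ge2$ observed variables and let $I$ be an additional node. Unless stated otherwise, $\G$ is an acyclic directed mixed graph (ADMG) on $V\cup\{I\}$ in which every edge at $I$ has the form $I\to v$. A directed acyclic graph (DAG) is an ADMG without bidirected edges. We write $pa$, $ch$, $an$, $de$ and $dis$ for parents, children, ancestors, descendants and districts \emph{within $V$}, and apply them to sets by taking unions. A district is a connected component of the bidirected edges. Every node is its own ancestor and descendant. A set $A\subseteq V$ is \emph{ancestral} if $an(A)=A$.

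A path is \emph{open} given $S$ if its non-colliders lie outside $S$ and its colliders lie in $an(S)$. We write $A\indep_m B\mid S$ if no path from $A$ to $B$ is open given $S$. A \emph{collider path} is a path whose interior nodes are all colliders. A single edge is a collider path.

We use the augmentation criterion \cite[Theorem~1]{Richardson03}. Take the subgraph induced by $A\cup B\cup S$ and all its ancestors, and join two nodes whenever a collider path connects them in this subgraph. Then $A\indep_m B\mid S$ if and only if $S$ separates $A$ from $B$ in the resulting undirected graph.

\subsection{Environments and Tests}

Consider a structural causal model (SCM) in which the environment index $I$ is a source node, with an edge to each variable whose mechanism changes. Its latent projection onto $V\cup\{I\}$ is a graph $\G$ as above. We assume that the distribution is Markov and faithful to $\G$. The \emph{targets} and the union of their districts are denoted by
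\[
T=ch(I),\qquad R=dis(T).
\]

\begin{definition}[Invariance Test]
A set $S\subseteq V$ \emph{clears} a node $v\in V$ if $I\indep_m v\mid S\setminus\{v\}$. An invariance test reports whether a given set clears a given node. The set $T^*$ of \emph{effective targets} consists of the nodes that no set clears.
\end{definition}

Thus $T^*$ consists of the variables that invariance tests cannot rule out, and it is the usual object of estimation in the presence of hidden variables \cite{Varici22}. We will see that $T\subseteq T^*\subseteq R$. In particular, $T^*=T$ in a DAG.

\begin{definition}[Test Complexity]
A query asks whether $A\indep_m B\mid S$, for disjoint $A,B,S\subseteq V\cup\{I\}$ with $A,B$ nonempty. The \emph{test complexity} of a class of graphs is the least $q$ such that some randomized adaptive algorithm makes at most $q$ queries and, on every graph in the class, returns $T^*$ with probability at least $2/3$.
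\end{definition}

Our algorithms for $T^*$ use invariance tests only, so they need faithfulness only for these tests. Their other computations take time polynomial in $p$ and in the number of tests. Our lower bounds allow all queries. Every DAG has a faithful distribution on binary variables \cite{Meek95}, so the acyclic instances in the lower bounds occur with two environments. Constants in $O$, $\Omega$ and $\Theta$ may depend on $k$ or $r$, and on nothing else.

\subsection{Markov Blanket of the Environment Node}

For an ancestral set $A$, let $mb(A)$ be the set of nodes joined to $I$ by a collider path inside $A\cup\{I\}$. This is the Markov blanket of $I$ in that subgraph \cite{Richardson03}. Such a path starts with $I\to t$, continues along bidirected edges, and may end with one step to a parent. Hence
\begin{equation}\label{eq:mb}
mb(A)=C\cup pa(C),
\end{equation}
where $C$ is the union of the districts of $T\cap A$ in the subgraph induced by $A$. It follows that $mb(A)$ is increasing in $A$, depends only on $A\cap R$, and is contained in $an(A\cap R)$.

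\begin{proposition}\label{prop:mb}
\begin{enumerate}[(i)]
\item Let $A$ be ancestral and $mb(A)\subseteq S\subseteq A$. Then $S$ clears a node $v\in A$ if and only if $v\notin mb(A)$.
\item If $S$ clears $v$, then $v\notin mb(an(S\cup\{v\}))$.
\item A node $v$ lies in $T^*$ if and only if $v\in mb(an(v))$. Moreover, $T\subseteq T^*\subseteq R$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the undirected graph of the augmentation criterion for $I\indep_m v\mid S\setminus\{v\}$, the neighbors of $I$ form the set $mb(an(S\cup\{v\}))$. This gives (ii).

In (i) these neighbors lie in $mb(A)$. If $v\notin mb(A)$, they all lie in $S\setminus\{v\}$, so $S$ clears $v$. If $v\in mb(A)$, take a collider path from $I$ to $v$ inside $A\cup\{I\}$. Its interior nodes lie in $mb(A)\setminus\{v\}$, so it is open given $S\setminus\{v\}$.

The equivalence in (iii) follows from (i) with $S=A=an(v)$, and from (ii) with monotonicity. Targets are adjacent to $I$, so $T\subseteq T^*$. If $v\notin R$, acyclicity gives $v\notin an(an(v)\cap R)$, and so $v\notin mb(an(v))$.
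\end{proof}

\section{SCMs with Hidden Variables}

We begin with the most general acyclic setting, since its tools are used in all later sections.

\begin{setting}\label{set:hidden}
The graph $\G$ is an ADMG with $|R|\le r$. Its directed edges are unrestricted, and so are the districts that contain no target.
\end{setting}

\subsection{Initial Sets in ADMGs}

\begin{definition}[Initial Set]
A set $D\subseteq R$ is \emph{initial} if $an(D)\cap R=D$. For such a set put
\[
F(D)=V\setminus de(R\setminus D),\qquad B(D)=mb(F(D)).
\]
A set $S$ \emph{represents} $D$ if $B(D)\subseteq S\subseteq F(D)$.
\end{definition}

The set $F(D)$ is ancestral and $F(D)\cap R=D$, so $B(D)\subseteq an(D)$. Both $F$ and $B$ are increasing in $D$. If $A$ is ancestral, then $A\cap R$ is initial and $B(A\cap R)=mb(A)$, so $A$ represents $A\cap R$.

\begin{example}
In Figure~\ref{fig:dense} the initial sets are $\emptyset$, $\{t_1\}$, $\{t_1,t_2\}$ and $T$. For $D=\{t_1\}$ we have $B(D)=\{t_1\}$ and $F(D)=\{t_1\}\cup M_1$. For $D=\{t_1,t_2\}$ we have $B(D)=\{t_1,t_2\}\cup M_1$ and $F(D)=V\setminus\{t_3\}$.
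\end{example}

\begin{definition}[Extension and Reduction]
For $S\subseteq V$ let
\[
\ext(S)=S\cup\{v: S\text{ clears }v\},\qquad
\red(S)=S\setminus\{v: S\text{ clears }v\}.
\]
\end{definition}

Together these two sets cost $p$ tests. They take us from any set representing $D$ to the two ends of the interval between $B(D)$ and $F(D)$, or beyond its upper end.

\begin{proposition}\label{prop:ends}
Let $S$ represent the initial set $D$.
\begin{enumerate}[(i)]
\item The nodes of $F(D)$ that $S$ clears are exactly those outside $B(D)$. Hence $\red(S)=B(D)$ and $\ext(S)\supseteq F(D)$.
\item If $R=T$, then $S$ clears no node outside $F(D)$. Hence $\ext(S)=F(D)$.
\item If $S$ is ancestral, then so is $\ext(S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is Proposition~\ref{prop:mb}(i) with $A=F(D)$.

For (ii), a node $v\notin F(D)$ descends from some $t\in T\setminus D$. The directed path $I\to t\to\cdots\to v$ avoids $F(D)$, so it is open given $S$.

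For (iii), the parents of nodes in $S$ lie in $S$. Suppose that $w\in\ext(S)\setminus S$ has a parent $x\notin\ext(S)$. Then some path from $I$ to $x$ is open given $S$. If it visits $w$, cut it there. Otherwise append the edge $x\to w$. In both cases we obtain an open path from $I$ to $w$, which is a contradiction.
\end{proof}

The next proposition shows that changing a single node leads from an end of one interval into a neighboring interval.

\begin{proposition}\label{prop:step}
Let $D$ and $D'=D\cup\{t\}$ be initial, with $t\notin D$. Then $F(D)\cup\{t\}$ is ancestral and represents $D'$, and $B(D')\setminus\{t\}$ represents $D$.
\end{proposition}

\begin{proof}
We claim that $an(D')\setminus\{t\}\subseteq F(D)$. Let $x\in an(D')$ with $x\ne t$. Then $an(x)\cap R\subseteq D'$. If $t\in an(x)$, then $x\notin an(t)$ by acyclicity, so $x\in an(D)$. This gives $t\in an(D)\cap R=D$, which is false. Thus $an(x)\cap R\subseteq D$, which proves the claim.

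By the claim, $F(D)\cup\{t\}=F(D)\cup an(D')$. This set is ancestral and meets $R$ in $D'$, so it represents $D'$. The claim also gives $B(D')\setminus\{t\}\subseteq F(D)$. Finally, $B(D)\subseteq B(D')$, and $t\notin B(D)$ because $t\notin F(D)$.
\end{proof}

\subsection{Search from Both Ends}

\begin{definition}[Candidate Sets]
For the empty sequence put $S^+()=\emptyset$ and $S^-()=V$. For $u_1,\dots,u_j\in V$ put
\begin{align*}
S^+(u_1,\dots,u_j)&=\ext\big(S^+(u_1,\dots,u_{j-1})\big)\cup\{u_j\},\\
S^-(u_1,\dots,u_j)&=\red\big(S^-(u_1,\dots,u_{j-1})\big)\setminus\{u_j\}.
\end{align*}
Let $\cL_d$ list the sets $S^+(u)$ and $S^-(u)$ for all sequences $u$ of length at most $d$. A member is \emph{special} if all entries of its sequence lie in $R$.
\end{definition}

The list has $2\sum_{j\le d}p^j\le4p^d$ members. Building it takes $O(p^d)$ tests, because the sets at depth $d$ are neither extended nor reduced. The number of special members is at most $2\sum_{j\le d}r^j$, which does not depend on $p$.

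\begin{proposition}\label{prop:list}
Let $D$ be initial.
\begin{enumerate}[(i)]
\item Let $u$ list $R\setminus D$ in reverse topological order. Then $S^-(u)$ represents $D$.
\item Let $u$ list $D$ in topological order. Then every node of $F(D)\setminus R$ is cleared by $S^+(u')$ for some prefix $u'$ of $u$. If $R=T$, then $S^+(u)$ represents $D$.
\item If $v\notin R$ has at most $d$ ancestors in $R$, or at most $d$ descendants in $R$, then a special member of $\cL_d$ clears $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The set $V$ represents $R$. Removing the entries of $u$ from $R$ one at a time always leaves an initial set. The statement follows by induction from Propositions~\ref{prop:ends}(i) and~\ref{prop:step}.

(ii) Write $u=(t_1,\dots,t_j)$, $D_i=\{t_1,\dots,t_i\}$ and $S_i=S^+(t_1,\dots,t_i)$. Each $D_i$ is initial. We show by induction that $S_i$ is ancestral and contains $D_i$. This is clear for $i=0$. If it holds for $i$, then by Proposition~\ref{prop:ends} the set $\ext(S_i)$ is ancestral and contains $F(S_i\cap R)\supseteq F(D_i)$. For $i<j$, the set $S_{i+1}$ is therefore the union of the ancestral sets $\ext(S_i)$ and $F(D_i)\cup\{t_{i+1}\}$. This completes the induction and shows that $\ext(S_j)\supseteq F(D)$.

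Given $v\in F(D)\setminus R$, take the least $i$ with $v\in\ext(S_i)$. Since $v$ is not an entry of $u$, we have $v\notin S_i$. So $S_i$ clears $v$. If $R=T$, then Propositions~\ref{prop:ends}(ii) and~\ref{prop:step} show inductively that $S_i$ represents $D_i$.

(iii) In the first case apply (ii) with $D=an(v)\cap R$. In the second case let $D=R\setminus de(v)$. This set is initial, $v\in F(D)$, and $v\notin an(D)\supseteq B(D)$. The set given by (i) therefore clears $v$.
\end{proof}

\subsection{Scanning the Candidate Sets}

Testing every member of a list against every node loses a factor of $p$. This loss can be avoided when a bounded number of members clear everything, even though we do not know which ones they are.

\begin{proposition}\label{prop:scan}
Let $c,r\ge1$ be integers. There is a randomized procedure that takes a list of $N$ subsets of $V$, makes at most $(40c^2+2r)N+4cp$ tests, and has the following property. Let $E$ be the set of nodes that no set clears. If $|E|\le r$ and at most $c$ members of the list together clear all of $V\setminus E$, then the procedure returns $E$ with probability at least $9/10$.
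\end{proposition}

\begin{proof}
Put $\theta=1/(4c)$, start with $U=V$, and perform $40c^2N$ rounds. In a round, draw a member $S$ uniformly and test it against the nodes of $U$ in a uniformly random order. Stop as soon as the fraction of cleared nodes among those tested in this round is below $\theta$. At the end of the round, remove the cleared nodes from $U$. After the last round, if $|U|\le2r$, test every member against every node of $U$ and remove the cleared nodes. Return $U$.

A round with $j$ tests removes at least $\theta(j-1)$ nodes. The rounds therefore make at most $40c^2N+p/\theta$ tests in total, and the last step makes at most $2rN$.

Fix at most $c$ members that together clear $V\setminus E$, and call them useful. Call a round complete if it tests all of $U$. Suppose that a round starts with $n=|U|>2r$. Then some useful member $S$ clears at least a fraction $1/(2c)=2\theta$ of $U$. This member has not yet had a complete round, since otherwise it would clear no node of $U$.

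Suppose that $S$ is drawn, and let $Z_j$ be the fraction of nodes not cleared by $S$ among the first $j$ in the random order. By exchangeability, $Z_n,Z_{n-1},\dots,Z_1$ is a nonnegative martingale, and its mean is at most $1-2\theta$. Doob's maximal inequality gives
\[
\Pr\Big(\max_j Z_j>1-\theta\Big)\le\frac{1-2\theta}{1-\theta}\le1-\theta .
\]
Hence, conditionally on the past, the round is the first complete round of a useful member with probability at least $\theta/N$. This can happen at most $c$ times. So the expected number of rounds that start with $|U|>2r$ is at most $cN/\theta=4c^2N$. By Markov's inequality, the rounds end with $|U|\le2r$ with probability at least $9/10$. The last step then leaves exactly $E$.
\end{proof}

\subsection{Test Complexity in ADMGs}

\begin{theorem}\label{thm:hidden}
For every fixed $r\ge3$, the test complexity of Setting~\ref{set:hidden} is $\Theta(p^{r-2})$. It is at least $\frac13\binom{p-2}{r-2}$ even for models with one target and at most two hidden variables. If $|R|$ is unrestricted, these models require at least $2^{p-2}/3$ queries.
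\end{theorem}

\begin{proof}
\emph{Upper bound.} We show that every $v\notin T^*$ is cleared by a special member of $\cL_{r-2}$. Proposition~\ref{prop:scan} then gives the bound.

If $v\notin R$, its ancestors in $R$ and its descendants in $R$ are disjoint. One of these sets has at most $\lfloor r/2\rfloor\le r-2$ elements, and Proposition~\ref{prop:list}(iii) applies.

If $v\in R\setminus T^*$, put $D=an(v)\cap R$. Then $v\in F(D)$, and $v\notin mb(an(v))=B(D)$ by Proposition~\ref{prop:mb}(iii). So every set that represents $D$ clears $v$. If $D$ contains no target, then $B(D)=\emptyset$, and $S^+()$ represents $D$. Otherwise $D$ contains both $v$ and a target, so $|R\setminus D|\le r-2$ and Proposition~\ref{prop:list}(i) applies.

\emph{Lower bound.} Write $V=\{t,y\}\cup W$ with $|W|=p-2$. For $J\subseteq W$, let $\G_J$ be the latent projection of the DAG in Figure~\ref{fig:hidden}. Inside $W$ we use a complete DAG in which the nodes of $J$ come last. Let $\G_*$ be $\G_\emptyset$ with the additional edge $t\leftrightarrow y$, which needs one hidden variable. We have $|R|\le|J|+2$ in $\G_J$, and $|R|=2$ in $\G_*$.

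\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick,
 one/.style={circle,draw,minimum size=9mm,inner sep=0pt},
 hid/.style={circle,draw,dashed,minimum size=9mm,inner sep=0pt},
 many/.style={rectangle,rounded corners,draw,minimum width=14mm,minimum height=9mm},
 env/.style={rectangle,draw,minimum size=9mm}]
\node[env] (i) at (-2,0) {$I$};
\node[one] (t) at (0,0) {$t$};
\node[one] (y) at (5,0) {$y$};
\node[many] (w) at (2.5,1.4) {$W\setminus J$};
\node[many] (j) at (2.5,-1.5) {$J$};
\node[hid] (g) at (0,-1.5) {$H_1$};
\node[hid] (h) at (5,-1.5) {$H_2$};
\draw[->] (i)--(t); \draw[->] (t)--(y);
\draw[->] (w)--(t); \draw[->] (w)--(y);
\draw[->] (g)--(t); \draw[->] (g)--(j);
\draw[->] (h)--(y); \draw[->] (h)--(j);
\end{tikzpicture}
\caption{The model behind $\G_J$, with hidden variables $H_1$ and $H_2$. An arrow at a block stands for an arrow at each of its nodes. Edges inside $W$ are not drawn.}
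\label{fig:hidden}
\end{figure}

In all these graphs, any two nodes of $V$ are adjacent, and so are $I$ and $t$. Two kinds of pairs remain.
\begin{enumerate}[(i)]
\item A set $S$ clears $w\in W$ if and only if $S\subseteq W$, in every one of the graphs. Indeed, $W$ is ancestral and $mb(W)=\emptyset$. If $S$ contains $t$ or $y$, then the path $I\to t\leftarrow w$ or $I\to t\leftrightarrow w$ is open.
\item In $\G_*$ no set clears $y$, since one of $I\to t\to y$ and $I\to t\leftrightarrow y$ is open. In $\G_J$, let $S\not\ni y$ clear $y$. The path $I\to t\to y$ forces $t\in S$. The paths $I\to t\leftarrow w\to y$ then force $W\setminus J\subseteq S$, and the paths $I\to t\leftrightarrow w\leftrightarrow y$ force $J\cap S=\emptyset$. So $S=\{t\}\cup(W\setminus J)$. This set equals $mb(an(y))$, so it does clear $y$.
\end{enumerate}
Thus $T^*=\{t,y\}$ in $\G_*$ and $T^*=\{t\}$ in $\G_J$. Separation of sets is determined by separation of pairs, so each query distinguishes $\G_*$ from at most one $\G_J$.

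Let $J$ be uniform on a family $\mathcal J$ of subsets of $W$. With its random bits fixed, an algorithm making $q$ queries returns the same answer on $\G_*$ and on all but $q$ of the graphs $\G_J$. Its success probabilities on $\G_*$ and on $\G_J$ therefore sum to at most $1+q/|\mathcal J|$. Hence $q\ge|\mathcal J|/3$. Take for $\mathcal J$ all subsets of size $r-2$, or all subsets.
\end{proof}

\section{SCMs with Unconfounded Targets}

The exponent $r-2$ is caused by non-targets that share a district with a target. Without such nodes the exponent is roughly halved.

\begin{setting}\label{set:unconf}
The graph $\G$ is an ADMG with $|T|\le k$ in which no bidirected edge joins a target to a non-target.
\end{setting}

This includes every DAG with at most $k$ targets. Here $R=T=T^*$, and \eqref{eq:mb} becomes $B(D)=D\cup pa(D)$.

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
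In Setting~\ref{set:unconf} the following hold.
\begin{enumerate}[(i)]
\item A deterministic algorithm that does not know $k$ finds $T$ with at most $4p^{\lfloor k/2\rfloor+1}$ tests.
\item For fixed $k\ge2$, a randomized algorithm finds $T$ with probability at least $9/10$ using $O(p^{\lfloor k/2\rfloor})$ tests.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:list}(iii), a non-target that no special member of $\cL_d$ clears has at least $d+1$ targets among its ancestors and at least $d+1$ other targets among its descendants. No such node exists for $d=\lfloor k/2\rfloor$, so (ii) follows from Proposition~\ref{prop:scan}.

For (i), let $U_d\supseteq T$ be the set of nodes that no member of $\cL_d$ clears. Compute $U_0,U_1,\dots$ by testing each new member against every node, and return the first $U_d$ with $|U_d|\le2d+2$. If $U_d$ contained a non-target, it would have at least $2d+3$ elements. So the answer is $T$. The algorithm stops no later than $d=\lfloor k/2\rfloor$. It makes at most $p|\cL_d|$ tests, and these include the tests that build the list.
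\end{proof}

For even $k=2a$, the list $\cL_{a-1}$ misses only the following nodes.

\begin{definition}[Balanced Node]
Let $k=2a$. A non-target is \emph{balanced} if it has $a$ targets among its ancestors and $a$ targets among its descendants.
\end{definition}

Balanced nodes can be reached slightly faster than by searching one level deeper. If the last extension or reduction on the way changes many nodes, then a sampled node reveals the target responsible. If both change few nodes, then the missing part of the conditioning set can be guessed.

\begin{proposition}\label{prop:even}
In Setting~\ref{set:unconf} with fixed $k=2a\ge4$, a randomized algorithm finds $T$ with probability at least $2/3$ using $O(p^a/\log p)$ tests.
\end{proposition}

\begin{proof}
\emph{The algorithm.} Build $\cL_{a-1}$. This also produces the lists
\[
\mathcal F=\{\ext(S^+(u)):|u|=a-2\},\qquad
\mathcal B=\{\red(S^-(u)):|u|=a-2\},
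\]
each with $p^{a-2}$ members, and the set
\[
K=\bigcup_{|u|\le a-2}\big(S^-(u)\setminus\red(S^-(u))\big).
\]
Put $\ell=\frac12\log_2p$, and let $W$ be a sample of $\lceil3p/\ell\rceil$ independent uniform nodes of $V$. Enlarge $\cL_{a-1}$ in three steps.
\begin{enumerate}[(1)]
\item For each $F\in\mathcal F$ and $w\in W\setminus F$, set $x=w$ and pass once through all $z\in V\setminus F$. Whenever $z\ne x$ and $F\cup\{z\}$ clears $x$, replace $x$ by $z$. After the pass, add the sets $\ext(F\cup\{x\})\cup\{v\}$ for all $v\in V$.
\item For each $B\in\mathcal B$ and $w\in W\cap B$, look for a node $z\in B\setminus\{w\}$ such that $B\setminus\{z\}$ clears $w$. For the first such $z$, if there is one, add the sets $\red(B\setminus\{z\})\setminus\{v\}$ for all $v\in V$.
\item Draw $3\cdot2^{a+2}p$ independent uniform subsets $Z$ of $V\setminus K$. Add $F\cup Z$ for each of them and each $F\in\mathcal F$.
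\end{enumerate}
Then apply Proposition~\ref{prop:scan} to the enlarged list, with $r=k$ and $c=1+2\sum_{j<a}k^j$. The length of the list and the total number of tests are both $O(p^{a-1}+p^{a-2}|W|p)=O(p^a/\log p)$.

\emph{Correctness.} The special members of $\cL_{a-1}$ clear all non-targets that are not balanced. Suppose that balanced nodes exist, so that $|T|=2a$. All balanced nodes have the same set $D$ of ancestors in $T$. Indeed, let $v,v'$ be balanced, and suppose that a target is an ancestor of $v$ but not of $v'$. It is then a descendant of $v'$, so $v'\in an(v)$. This makes $an(v')\cap T$ a proper subset of $an(v)\cap T$, although both have $a$ elements.

Every balanced node lies in $F(D)\setminus B(D)$, so one set representing $D$ clears them all. We show that such a set is added with probability at least $1-e^{-3}$. This suffices, since $e^{-3}+1/10<1/3$.

Let $t_1,\dots,t_{2a}$ be a topological order of $T$. Every node of $D$ is an ancestor of every node of $T\setminus D$, through a balanced node. Hence $D=\{t_1,\dots,t_a\}$. Write $F_i$ and $B_i$ for the values of $F(\cdot)$ and $B(\cdot)$ at $\{t_1,\dots,t_i\}$. By Propositions~\ref{prop:ends} and~\ref{prop:list}, we have $F_{a-2}\in\mathcal F$ and $B_{a+2}\in\mathcal B$. Put
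\[
\Delta^+=F_{a-1}\setminus(F_{a-2}\cup\{t_{a-1}\}),\qquad
\Delta^-=B_{a+2}\setminus(B_{a+1}\cup\{t_{a+2}\}).
\]
There are three cases.
\begin{enumerate}[(i)]
\item $|\Delta^+|\ge\ell$. With probability at least $1-e^{-3}$ the sample contains some $w\in\Delta^+$. Consider step (1) for this $w$ and $F=F_{a-2}$.

The node $x$ stays in $F_{a-1}\setminus F_{a-2}$. To see this, note that any $x$ in this set descends from $t_{a-1}$. All nodes after $I$ on a directed path $I\to t_{a-1}\to\cdots\to x$ lie in $F_{a-1}\setminus F_{a-2}$. If $F\cup\{z\}$ clears $x$, then $z$ lies on this path.

The set $F\cup\{t_{a-1}\}$ represents $\{t_1,\dots,t_{a-1}\}$, so it clears all of $\Delta^+$. Thus $x$ becomes $t_{a-1}$ when the pass reaches that node. It does not change afterwards, because a target is never cleared. The step therefore adds $F_{a-1}\cup\{t_a\}$, which represents $D$.

\item $|\Delta^-|\ge\ell$. With probability at least $1-e^{-3}$ the sample contains some $w\in\Delta^-$. Consider step (2) for this $w$ and $B=B_{a+2}$. The node $w$ is a parent of $t_{a+2}$, so the path $I\to t_{a+2}\leftarrow w$ rules out every $z\ne t_{a+2}$. The set $B\setminus\{t_{a+2}\}$ represents $\{t_1,\dots,t_{a+1}\}$ and contains $w\notin B_{a+1}$, so it clears $w$. The step therefore adds $B_{a+1}\setminus\{t_{a+1}\}$, which represents $D$.

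\item $|\Delta^+|<\ell$ and $|\Delta^-|<\ell$. We first show that $K\cap B_a=\emptyset$. Reduction never deletes a target, so $K\cap T=\emptyset$. For the same reason, each $S^-(u)$ with $|u|\le a-2$ contains one of the $a$ nodes of $T\setminus D$, and this node descends from every $t\in D$. If a non-target $w$ is a parent of some $t\in D$, the path $I\to t\leftarrow w$ is therefore open given $S^-(u)\setminus\{w\}$. So $w\notin K$.

Following the sequence $(t_{2a},\dots,t_{a+3})$, which is empty if $a=2$, shows that $V\setminus K\subseteq B_{a+2}\cup\{t_{a+3},\dots,t_{2a}\}$. Proposition~\ref{prop:step} gives $B_{a+1}\setminus\{t_{a+1}\}\subseteq F_a$ and $B_a\subseteq F_{a-1}\cup\{t_a\}$. Hence
\[
B_a\setminus F_{a-2}\subseteq\Delta^+\cup\{t_{a-1},t_a\},\qquad
(V\setminus K)\setminus F_a\subseteq\Delta^-\cup(T\setminus D).
\]
The two left-hand sides are disjoint subsets of $V\setminus K$. If $Z$ contains the first and avoids the second, then $F_{a-2}\cup Z$ represents $D$. A single draw does so with probability at least $2^{-2\ell-a-2}=2^{-a-2}/p$. So some draw in step (3) succeeds with probability at least $1-e^{-3}$.\qedhere
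\end{enumerate}
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:yao}
Consider a random graph from a given class. Suppose that every fixed query is answered ``separated'' with probability at most $\varepsilon$, and that $T^*$ takes any fixed value with probability at most $1/6$. Then the test complexity of the class is at least $1/(2\varepsilon)$.
\end{proposition}

\begin{proof}
Fix the random bits of an algorithm that makes at most $q$ queries. Consider its run, for up to $q$ queries, when every answer is ``connected''. The actual run deviates from this one with probability at most $q\varepsilon$. If it does not deviate, it returns a fixed set. Averaging over the random bits gives $2/3\le q\varepsilon+1/6$.
\end{proof}

\begin{proposition}\label{prop:lower}
For DAGs with exactly $k$ targets, the test complexity is
\begin{enumerate}[(i)]
\item at least $\frac14\binom{\lfloor(p-1)/2\rfloor}{a}$ if $k=2a+1\ge3$ and $p\ge\max(6,k+1)$;
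\item $\Omega(p^a/\log p)$ if $k=2a\ge4$ is fixed.
\end{enumerate}
\end{proposition}

\begin{proof}
Assign the positions $[p]=\{1,\dots,p\}$ to $V$ uniformly at random, and make each node a parent of all later nodes. The targets are the nodes at $k$ fixed positions, specified below. Then $T$ is uniform among $\binom pk\ge6$ sets.

Any two nodes of $V$ are adjacent. A query can therefore be answered ``separated'' only if, up to symmetry, it has the form $I\indep_m A\mid S$ and $S$ clears every node of $A$. So it suffices to bound the probability that a fixed $S$ clears a fixed $v\notin S$. Write $s=|S|$.

Suppose that $S$ clears $v$. Let $t$ be the last target before $v$, and let $t'$ be the first target after $v$. Both exist, because positions $1$ and $p$ will hold targets. The path $I\to t\to v$ forces $t\in S$. The paths $I\to t\leftarrow x\to v$ then force every $x$ before $t$ into $S$. The path $I\to t'\leftarrow v$ forces $S$ to avoid $t'$ and all later nodes.

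(i) Put $h=\lfloor p/2\rfloor$ and $h'=p-h-1=\lfloor(p-1)/2\rfloor$. Place the targets at the first $a$ positions, at position $h+1$, and at the last $a$ positions. If $v$ comes before position $h+1$, then the positions of $S$ must contain $[a]$ and lie in $[h]$. This requires $a\le s\le h$, and it has probability
\[
\frac{\binom{h-a}{s-a}}{\binom ps}
=\frac{\binom hs}{\binom ps}\cdot\frac{\binom sa}{\binom ha}
\le2^{-s}\,\frac{2^s}{\binom ha}=\frac1{\binom ha}.
\]
If $v$ comes after position $h+1$, then $V\setminus(S\cup\{v\})$ must contain the last $a$ nodes and lie within the last $h'$. The same calculation bounds this probability by $1/\binom{h'}a$. Proposition~\ref{prop:yao} applies with $\varepsilon=2/\binom{h'}a$.

(ii) Let $p$ be large, and put $\ell=\lceil a\log_2p\rceil$ and $g=a+\ell$. Place the targets at the first $a-1$ positions, at positions $g$ and $p+1-g$, and at the last $a-1$ positions. The non-targets form two outer blocks of size $\ell$ and one middle block.

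If $v$ is in the first block, then $S\cup\{v\}$ must consist of the first $a-1$ nodes and $j=s+2-a$ nodes of that block, where $1\le j\le\ell$. This has probability $\binom\ell j/\binom p{a-1+j}$. Increasing $j$ by one multiplies this number by
\[
\frac{\ell-j}{j+1}\cdot\frac{a+j}{p-a+1-j}\le\frac{a\ell}{p-g}<1,
\]
so it is at most $\ell/\binom pa$. The last block gives the same bound, with $V\setminus S$ in place of $S\cup\{v\}$.

If $v$ is in the middle block, then $S$ must contain the first $g$ nodes and avoid the last $g$. This has probability at most
\[
\frac{s^g(p-s)^g}{(p-2g)^{2g}}\le\Big(\frac{p}{2(p-2g)}\Big)^{2g}\le2^{-g}\le p^{-a}.
\]
Proposition~\ref{prop:yao} applies with $\varepsilon=2\ell/\binom pa+p^{-a}=O(p^{-a}\log p)$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge3$. The test complexity of Setting~\ref{set:unconf}, and also that of the class of DAGs with at most $k$ targets, is
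\[
\Theta\big(p^{(k-1)/2}\big)\ \text{ if $k$ is odd},\qquad
\Theta\big(p^{k/2}/\log p\big)\ \text{ if $k$ is even}.
\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:upper}(ii) and~\ref{prop:even} give the upper bounds for the larger class. Proposition~\ref{prop:lower} gives the lower bounds for the smaller one.
\end{proof}

\section{SCMs with Cycles}

With feedback, an intervention on one variable can affect the conditional distributions of its whole strongly connected component (SCC). The parameters must then count these components. We write $scc(v)=an(v)\cap de(v)$.

\begin{setting}\label{set:cycles}
The graph $\G$ is a directed mixed graph that may contain directed cycles, and every edge at $I$ has the form $I\to v$. Queries and the set $T^*$ are defined by $\sigma$-separation \cite{Forre17} in place of $m$-separation.
\end{setting}

We need one fact about $\sigma$-separation. The \emph{acyclification} $\G'$ of $\G$ has the edge $u\to v$ whenever $u\notin scc(v)$ has a child in $scc(v)$. For $u\ne v$, it has the edge $u\leftrightarrow v$ whenever $scc(u)=scc(v)$ or a bidirected edge joins the two components. Then $\G'$ is an ADMG, and $\sigma$-separation in $\G$ coincides with $m$-separation in $\G'$; see \cite{Forre17} and \cite[Appendix~A]{Bongers21}.

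Let $re(T)$ be the set of nodes that can be reached from $T$ by moving inside SCCs and along bidirected edges. These are the targets together with their relatives, in the terminology of \cite{Xiang26}.

\begin{theorem}\label{thm:cycles}
In Setting~\ref{set:cycles} the following hold for fixed $r,k\ge3$.
\begin{enumerate}[(i)]
\item The class of graphs with $|re(T)|\le r$ has test complexity $\Theta(p^{r-2})$.
\item If $re(T)=scc(T)$, which holds whenever there are no hidden variables, then $T^*=scc(T)$. The class of such graphs with $|scc(T)|\le k$ has the test complexity given in Theorem~\ref{thm:main}.
\item For $p\ge6$, the class of graphs with two targets and no bidirected edges has test complexity at least $2^{p-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The targets of $\G'$ form the set $scc(T)$, and the union of their districts is $re(T)$. The upper bounds in (i) and (ii), and the identity $T^*=scc(T)$, follow by applying Sections~3 and~4 to $\G'$. The lower bounds hold because the classes contain the acyclic instances.

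For (iii), choose uniformly a partition $V=A\cup\{v\}\cup C$ with $|A|=\lfloor(p-1)/2\rfloor$. There are $p\binom{p-1}{|A|}\ge2^{p-1}$ choices. Make each of $A$ and $C$ a directed cycle that contains one target. Add all edges from $A$ to $\{v\}\cup C$ and from $v$ to $C$. In $\G'$ the only non-adjacent pair is $I,v$. A set $S\not\ni v$ that clears $v$ must contain $A$ and avoid $C$, and $A=mb(A\cup\{v\})$ does clear $v$. So $T^*=V\setminus\{v\}$, and Proposition~\ref{prop:yao} applies with $\varepsilon=2^{1-p}$.
\end{proof}

\section{Stable Blankets and Neighbors of a Response}

\subsection{Invariant Sets}

Let $Y\in V$ be a response. A set $S\subseteq V\setminus\{Y\}$ is \emph{invariant} if it clears $Y$. In a DAG with $Y\notin T$, the \emph{stable blanket} \cite{Pfister21} is the Markov blanket of $Y$ in the ancestral set
\[
N_Y=V\setminus de(ch(Y)\cap T).
\]
Largest invariant sets are described graphically in \cite{Saengkyongam21}. The candidate sets allow us to find them without the graph.

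\begin{corollary}\label{cor:stable}
\begin{enumerate}[(i)]
\item In Setting~\ref{set:hidden}, there are at most $2^r$ inclusion-maximal invariant sets. They can be listed with $O(p^{r+1})$ tests.
\item In Setting~\ref{set:unconf} with $Y\notin T$, the only one is $N_Y\setminus\{Y\}$. It can be found with $O(p^{\lfloor k/2\rfloor+1})$ tests. In a DAG, at most $p$ further queries give the stable blanket.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S_0$ be invariant and put $D=an(S_0\cup\{Y\})\cap R$. By Proposition~\ref{prop:mb}(ii), $Y\notin B(D)$. The set $N=\ext(B(D))$ contains $F(D)\supseteq S_0\cup\{Y\}$. By its definition, $I\indep_m N\setminus B(D)\mid B(D)$. The weak union property of $m$-separation \cite{Sadeghi14} gives $I\indep_m Y\mid N\setminus\{Y\}$. So every invariant set lies in an invariant set of the form $\ext(B(D))\setminus\{Y\}$, and there are at most $2^r$ of these.

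Suppose that a list contains a representative of every initial set. For each member $S$, compute $\ext(\red(S))\setminus\{Y\}$ and keep it if it is invariant. The maximal sets kept are the maximal invariant sets. By Proposition~\ref{prop:list}, we can use $\cL_r$ in (i) and $\cL_{\lfloor k/2\rfloor}$ in (ii).

In (ii), the paths $I\to t\leftarrow Y$ show that every invariant set lies in $N_Y$. For the initial set $D=T\cap N_Y$ we have $F(D)=N_Y$ and $Y\notin D\cup pa(D)$, so $N_Y$ clears $Y$. In a DAG, the stable blanket consists of the nodes $x\in N_Y\setminus\{Y\}$ that are not separated from $Y$ by $N_Y\setminus\{x,Y\}$.
\end{proof}

\subsection{Parents and Children}

Finding the targets in a DAG means finding the neighbors of a source node. Causal feature selection asks the same question for a node $Y$ that may have parents. The standard local algorithms \cite{Aliferis10} search through subsets of candidate neighborhoods whose sizes are not bounded by the degree of $Y$. The two-sided search gives a bound in terms of this degree alone.

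\begin{theorem}\label{thm:local}
Fix $k\ge2$. Let $\G$ be an arbitrary DAG on $V\cup\{Y\}$ in which $Y$ has at most $k$ neighbors. They can be found with probability at least $9/10$ using $O(p^{\lfloor k/2\rfloor})$ queries of the form $Y\indep_m v\mid S$. For $k\ge3$, this order is optimal if $k$ is odd, and optimal up to a factor $\log p$ if $k$ is even.
\end{theorem}

\begin{proof}
The lower bounds are the case in which $Y$ is a source. For the upper bound, let $P$ be the set of parents of $Y$, and obtain $\G_0$ from $\G$ by deleting the edges into $Y$. Define $T=R=ch(Y)$, ancestors, descendants, initial sets, $F$ and $B$ in $\G_0$, with $Y$ in the role of $I$. Acyclicity of $\G$ gives $P\subseteq F(\emptyset)$. Define clearing, extension and reduction by the queries to $\G$.

Let $S\supseteq P$ and $v\notin P$. Then $S\setminus\{v\}$ separates $Y$ from $v$ in $\G$ if and only if it does so in $\G_0$. Indeed, a path that leaves $Y$ through a parent is blocked there. The other paths from $Y$ are common to both graphs. The ancestors of $S\setminus\{v\}$ are also the same, because a directed path that enters $Y$ meets $P$ first.

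No node of $P$ is ever cleared. By Proposition~\ref{prop:ends}, a set $S\supseteq P$ that represents $D$ therefore clears exactly $F(D)\setminus(B(D)\cup P)$. In particular, $\ext(S)=F(D)$ and $\red(S)=B(D)\cup P$. By Proposition~\ref{prop:step}, we reach a representative of $D$ that contains $P$ in $|T\setminus D|$ backward steps from $V$, and also in $|D|$ forward steps from $P$.

Put $d=\lfloor k/2\rfloor$. List all sets obtained by at most $d$ backward steps from $V$. For each $P_0\subseteq V$ with $|P_0|\le d$, also list all sets obtained by at most $d-|P_0|$ forward steps from $P_0$. The list has $O(p^d)$ members and costs $O(p^d)$ queries.

A non-neighbor $v$ lies in $F(D)\setminus(B(D)\cup P)$ both for $D=an(v)\cap T$ and for $D=T\setminus de(v)$. Moreover,
\[
\big(|P|+|an(v)\cap T|\big)+|de(v)\cap T|\le k,
\]
so one of the two summands is at most $d$. The list thus contains a representative of one of these two initial sets that includes $P$. Hence at most $2^k$ members together clear all non-neighbors. The proof of Proposition~\ref{prop:scan} uses no property of the graph, so that proposition completes the argument.
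\end{proof}

\section{Discussion}

Under faithfulness, a bounded number of changed mechanisms can be located with polynomially many invariance tests in every DAG, and Theorem~\ref{thm:main} gives the optimal order. Hidden variables and cycles affect the bounds only through the districts and SCCs that the interventions reach. If these are unrestricted, exponentially many tests are needed.

Our bounds count exact tests and say nothing about the sample size that each test requires. The conditioning sets can be large, and Figure~\ref{fig:dense} shows that this is unavoidable. The lower bounds do not apply to methods that use more than conditional independence, such as the rank of a difference of covariance matrices. Two questions remain within the query model. For deterministic algorithms in Setting~\ref{set:unconf}, our upper and lower bounds differ by a factor of at most $O(p\log p)$. We have also not optimized the dependence of the constants on $k$ and $r$.

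\end{document}
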